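\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HV}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\title{Second-Order Hypervolume Methods on 3-D Polytopes:\\
Hardness of Optimality Verification and of the Newton Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For three objectives, the Hessian matrix of the hypervolume indicator of $n$ points has $O(n)$ non-zero entries, and Deutz, Emmerich and Wang compute it in $O(n\log n)$ time. They name two uses for it: verifying local optimality, and Newton's method. We give lower bounds for both, for three linear objectives on a convex polytope in $\R^3$ that is part of the input.
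With numbers written in binary, it is NP-hard to tell whether a stationary set in general position is the unique global maximizer of the hypervolume or not even a local maximizer. Under the Exponential Time Hypothesis this cannot be done in time $2^{o(n)}L^{O(1)}$, where $L$ is the input length, even if the polytope has $O(n)$ vertices. The bound is tight: local optimality of a non-dominated set in general position can be decided in time $2^{O(n)}L^{O(1)}$, and in polynomial time if there are only two objectives or if strict complementarity holds.
In exact real arithmetic, we also reduce any non-singular $N\times N$ linear system to one Newton step for $O(N^2)$ points, which have repeated coordinates but a well-defined Hessian.
Both reductions use a triangular lattice on the surface $y_1y_2y_3=1$, whose hypervolume Hessian can simulate planar flow networks.
\end{abstract}

\section{Introduction}\label{sec:intro}

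\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Symbol & Domain or Signature & Description\\
\hline
$m$, $n$ & $\mathbb{N}$ & number of objectives, number of points\\
$L$ & $\mathbb{N}$ & length of the input in bits\\
$\PP$ & polytope in $\R^m$ & set of feasible objective vectors\\
$r$ & $\R^m$ & reference point\\
$\Y=(y^{(1)},\dots,y^{(n)})$ & $\PP^n$ & approximation set, written as one vector\\
$\HV$ & $\R^{nm}\to\R_{\ge0}$ & hypervolume indicator\\
$V$ & subset of $\mathbb{Z}^3$ & lattice that indexes the constructed points\\
$G$ & $([\frac12,2]^3)^V\to\R_{\ge0}$ & hypervolume indicator in local coordinates\\
$Q$ & $(\R^3)^V\to\R$ & normalized Hessian form of $G$ at the lattice\\
\hline
\end{tabular}
\caption{Notation. Inequalities between vectors are componentwise, $|\cdot|$ is the Euclidean norm, $\one$ is an all-ones vector, and $\sigma(u)=u_1+u_2+u_3$ for $u\in\R^3$.}
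\end{table}

We consider multi-objective linear programs in which the $m$ coordinates are to be minimized over a convex polytope $\PP\subset\R^m$. Decision space and objective space thus coincide. The polytope is given as the convex hull of a list of points, all of which are smaller than a reference point $r$ in every coordinate. An approximation set $\Y\in\PP^n$ is rated by its hypervolume indicator
\[
\HV(\Y)=\vol\bigl\{p\in\R^m\colon y^{(i)}\le p\le r\text{ for some }i\bigr\}.
\]
The maximizers of $\HV$ on $\PP^n$ are known as optimal $\mu$-distributions, with $\mu=n$~\cite{ABB10}.

The gradient of $\HV$ was analyzed by Emmerich and Deutz~\cite{ED14}, and Newton methods for maximizing $\HV$ were developed in~\cite{SSW20,WED23}. Deutz, Emmerich and Wang~\cite{DEW22} derived the Hessian matrix for all $m$. For $m=3$ they showed that it has $O(n)$ non-zero entries, which a dimension sweep finds in $O(n\log n)$ time. Their motivation is that the Hessian drives Newton's method and serves to verify that a set is locally optimal. One may therefore hope that these two tasks are also cheap in 3-D, at least for linear programs.

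Verifying local optimality is coNP-hard for general quadratic programs, by a reduction of Murty and Kabadi from \textsc{Subset Sum}~\cite{MK87}. Sparsity alone does not make quadratic programs easy: Del Pia and Khajavirad~\cite{DK26} prove that global optimization over a box is strongly NP-hard at treewidth two. These reductions choose the matrix freely, whereas the hypervolume Hessian is dictated by the positions of the points. Convexity restricts the positions further, because at a stationary set the gradient at every point must define a supporting plane of one and the same polytope.

The closest earlier result on the hypervolume is due to Bringmann, Cabello and Emmerich~\cite{BCE17}. They show that selecting the best $n$ out of $n'$ given points in $\R^3$ is NP-hard, and they use planar separators to solve this problem in time $(n')^{O(\sqrt n)}$. Their hardness comes from the discrete choice of a subset. We are not aware of an earlier hardness result for local optimality, or for convex feasible sets, with three objectives.

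We show that verification is coNP-hard and that, under the Exponential Time Hypothesis (ETH), no subexponential speed-up of the separator kind is possible. We also show that an exact Newton step is as hard as solving a dense linear system of order $\Theta(\sqrt n)$. The paper proceeds as follows. Section~\ref{sec:conditions} defines the two tasks and gives upper bounds. Section~\ref{sec:lattice} introduces a point lattice with an explicit Hessian and the polytopes built around it. Section~\ref{sec:networks} realizes flow networks in this Hessian. Section~\ref{sec:lower} proves the two lower bounds, Theorems~\ref{thm:main} and~\ref{thm:newton}. Section~\ref{sec:examples} contains numerical examples, one of which corrects the constant in the sparsity bound of~\cite{DEW22}. Section~\ref{sec:discussion} summarizes the results and their limitations.

\section{Optimality Conditions and the Newton Step on a Polytope}\label{sec:conditions}

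Call $\Y$ \emph{regular} if its points are mutually non-dominated and in general position, meaning that no two of them agree in any objective. Near a regular set, $\HV$ is a polynomial of degree at most $m$: it is the total volume of the dominated cells in the grid spanned by the coordinates. For $m\le3$ this polynomial can be written down in polynomial time.

The \emph{$k$-th facet} of $y^{(i)}$ consists of all $p$ with $y^{(i)}\le p\le r$ and $p_k=y^{(i)}_k$ that are not weakly dominated by a point of $\Y$ with a smaller $k$-th coordinate. At a regular set, by~\cite{ED14} and~\cite[Theorem~4]{DEW22},
\begin{equation}\label{eq:facet}
-\partial\HV/\partial y^{(i)}_k=\text{$(m-1)$-dimensional measure of the $k$-th facet of $y^{(i)}$}>0 .
\end{equation}

The set $\Y$ is \emph{stationary} if $\nabla\HV(\Y)\cdot(\Z-\Y)\le0$ for all $\Z\in\PP^n$. This is necessary for a local maximum, and it can be tested on the vertices of $\PP$, one point at a time. For a stationary set, the \emph{critical cone} $\mathcal K_i$ consists of the feasible directions at $y^{(i)}$ that are orthogonal to $\partial\HV/\partial y^{(i)}$. We speak of \emph{strict complementarity} if every $\mathcal K_i$ is a linear subspace.

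We will twice use Hoffman's error bound~\cite{Hof52}. For every matrix $A$ there is a constant $K$ such that each vector $x$ is within distance $K|(Ax)_+|$ of the cone $\{x'\colon Ax'\le0\}$, where $(\cdot)_+$ is the positive part. If $A$ is rational, then $\log K$ is bounded by a fixed polynomial in the length of $A$; this follows from~\cite[Theorem~10.5]{Sch86} and Cramer's rule.

The following upper bounds are applications of known tools. The argument for part~(c) is a form of the copositivity test for tridiagonal matrices, cf.~\cite{Bom00}.

\begin{theorem}[Upper bounds for verification]\label{thm:upper}
Let $\PP$, $r$ and a regular set $\Y\in\PP^n$ be rational. Whether $\Y$ is a local maximizer of $\HV$ on $\PP^n$ can be decided
\begin{itemize}
\item[(a)] in time $2^{O(n)}L^{O(1)}$ if $m=3$;
\item[(b)] in polynomial time if $m=3$ and strict complementarity holds;
\item[(c)] in polynomial time if $m=2$.
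\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\Y$ is stationary. Let $\mathcal K=\prod_i\mathcal K_i$. By Hoffman's bound, every feasible displacement $u$ has some $u'\in\mathcal K$ with $|u-u'|=O(|\nabla\HV(\Y)\cdot u|)$. Then $|u'|=O(|u|)$, and for small $u$,
\[
\HV(\Y+u)-\HV(\Y+u')=\nabla\HV(\Y)\cdot u+O\bigl(|u|\,|u-u'|\bigr)\le0 .
\]
So it suffices to decide whether $0$ is a local maximizer of $\HV(\Y+\cdot)$ on $\mathcal K$. By~\eqref{eq:facet}, each $\mathcal K_i$ has dimension at most $m-1$.

(a) A polyhedral cone of dimension at most two is an injective linear image of $\R^a\times\R_{\ge0}^b$ with $a+b\le2$. Writing the non-negative parameters as squares, we obtain a polynomial $F$ of degree at most six in at most $2n$ variables. We must decide the sentence
\[
\exists\delta\;\forall t\colon\ \delta>0\ \wedge\ \bigl(|t|^2<\delta\Rightarrow F(t)\le F(0)\bigr).
\]
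Renegar's algorithm~\cite{Ren92} decides a sentence with a bounded number of polynomials of bounded degree, and two quantifier blocks of sizes $n_1$ and $n_2$, in time $2^{O(n_1n_2)}$ times a polynomial in its length. Here $n_1=1$ and $n_2\le2n$.

(b) No squares are needed, so $F$ is cubic. Ahmadi and Zhang~\cite[Theorem~3.3]{AZ22} decide in polynomial time whether a point is an unconstrained local optimum of a cubic polynomial.

(c) Sort the points by their first coordinate. Then $\HV=\sum_i(y_1^{(i+1)}-y_1^{(i)})(r_2-y_2^{(i)})$ with $y_1^{(n+1)}=r_1$. The elements of $\mathcal K_i$ have the form $t_i(1,-s_i)$, where $s_i>0$ and $t_i$ ranges over $\{0\}$, a half-line or $\R$. The change of $\HV$ on $\mathcal K$ is the quadratic form
\[
-\sum_{i=1}^n s_it_i^2+\sum_{i=1}^{n-1}s_it_it_{i+1}.
\]
Split $t$ into maximal runs of consecutive non-zero entries of equal sign. Terms that link different runs are non-positive, so if the form is positive at $t$, it is positive on a single run. Moreover, giving all entries of a vector the same sign does not decrease the form. Hence $\Y$ is locally optimal if and only if the form is negative semidefinite on every interval of indices on which a common non-zero sign is allowed. These are $O(n^2)$ semidefiniteness tests.
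\end{proof}

For the Newton step we keep each point in the affine hull of the smallest face of $\PP$ that contains it. Let $J$ be a block-diagonal matrix whose $i$-th block is a basis of the directions of this face. If $\HV$ is smooth near $\Y$, the \emph{Newton step} is $Js$, where
\begin{equation}\label{eq:newton}
\bigl(J^\top\nabla^2\HV(\Y)\,J\bigr)\,s=-J^\top\nabla\HV(\Y).
\end{equation}
The matrix on the left is the \emph{reduced Hessian}. If it is negative definite, the step maximizes the second-order Taylor polynomial of $\HV$ over the range of $J$.

For a regular set in 3-D, the facets of each point form a connected region of the dominated surface, which projects injectively along $\one$. Two points interact in the Hessian only if their regions share an edge, so the interaction graph is planar. By continuity the same holds at every non-dominated set near which $\HV$ is smooth. Nested dissection~\cite{LRT79,AY13} therefore solves a negative definite system~\eqref{eq:newton} with $O(n^{\omega/2+\epsilon})$ operations for every $\epsilon>0$, where $\omega$ is the exponent of matrix multiplication.

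\section{A Lattice with an Explicit Hessian Matrix in 3-D}\label{sec:lattice}

From now on $m=3$. The idea is to place the points on the convex surface $y_1y_2y_3=1$ so that their logarithms form a triangular lattice. Lattice translations are then volume-preserving scalings of the objectives, and all points away from the boundary have the same surroundings. Let
\[
\Lambda=\{v\in\mathbb Z^3\colon \sigma(v)=0,\ v_1\equiv v_2\!\!\pmod 3\}.
\]
All three coordinates of a vector in $\Lambda$ are congruent modulo $3$. The lattice is generated by
\[
d_1=(2,-1,-1),\qquad d_2=(-1,2,-1),\qquad d_3=(-1,-1,2),
\]
and we call the six points $v\pm d_k$ the \emph{neighbors} of $v$. For integers $R\ge2$ and $T\ge2^{10}$ put
\[
V=\{v\in\Lambda\colon v_1,v_2,v_3<R\},\qquad n=\#V=\Theta(R^2),\qquad r=T^R\,\one .
\]
A point of $V$ is \emph{inner} if all its neighbors lie in $V$.

For $v\in V$ let $S_v=\operatorname{diag}(T^{v_1},T^{v_2},T^{v_3})$, which has determinant one. We call $S_v^{-1}y$ the \emph{local coordinates} of $y$ at $v$. Let $B=[\frac12,2]^3$. For $\xi=(\xi^v)_{v\in V}\in B^V$, the points $S_v\xi^v$ are mutually non-dominated and smaller than $r$. We define
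\[
G(\xi)=\HV\bigl((S_v\xi^v)_{v\in V}\bigr),\qquad g^v(\xi)=-\partial G/\partial\xi^v\in\R^3 .
\]

\subsection{Gradient and Hessian}

\begin{lemma}[Facets of the lattice]\label{lem:gradient}
On $B^V$, the function $G$ is a polynomial of degree at most three. For $\{k,l,j\}=\{1,2,3\}$,
\begin{equation}\label{eq:gradient}
g^v_k=(X_l-\xi^v_l)(X_j-\xi^v_j)-\bigl(X_l-T\xi_l^{v-d_k}\bigr)\bigl(X_j-T\xi_j^{v-d_k}\bigr).
\end{equation}
Here $X_l=T^2\xi_l^{v+d_l}$ if $v+d_l\in V$, and $X_l=T^{R-v_l}\in\{T,T^2\}$ otherwise; likewise for $X_j$. The second product is omitted if $v-d_k\notin V$.
\end{lemma}

\begin{proof}
Suppose first that the point set is regular, and let $k=1$. We apply~\eqref{eq:facet} in local coordinates at $v$. The point with index $v+w$ has a smaller first coordinate than $\xi^v$ if $w_1<0$, and only if $w_1\le0$.

If present, the point $v+d_2$ removes the strip $p_2\ge X_2$ from the facet. If it is absent, the reference point bounds the facet at $X_2$. The same holds for $v+d_3$ and $X_3$. This leaves the rectangle $[\xi^v_2,X_2]\times[\xi_3^v,X_3]$. If the point $v-d_1=v+(-2,1,1)$ is present, then $X_2,X_3\ge T^2/2$, and this point removes the corner $[T\xi_2^{v-d_1},X_2]\times[T\xi_3^{v-d_1},X_3]$.

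Every other non-zero $w\in\Lambda$ with $w_1\le0$ satisfies $w_2+w_3\ge0$ and $w_2\equiv w_3\pmod3$. Hence $w_2\ge3$, or $w_3\ge3$, or $w_2=w_3=2$. If $v+w\in V$, then $v+d_2$, $v+d_3$ or $v-d_1$, respectively, also lies in $V$ and removes everything that $v+w$ removes. This proves~\eqref{eq:gradient} for almost all $\xi$. Since $G$ is Lipschitz and its gradient agrees almost everywhere with a quadratic polynomial map, $G$ is a polynomial of degree at most three on all of $B^V$.
\end{proof}

At $\xi=\one$ and an inner point $v$, Eq.~\eqref{eq:gradient} gives
\begin{equation}\label{eq:g1}
g^v(\one)=(T-1)^2(2T+1)\,\one .
\end{equation}
The non-zero entries in row $(v,k)$ of the Hessian are, for the two indices $l\ne k$,
\begin{equation}\label{eq:entries}
\frac{\partial^2G}{\partial\xi^v_k\,\partial\xi^v_l}=T^2-1,\qquad
\frac{\partial^2G}{\partial\xi^v_k\,\partial\xi^{v+d_l}_l}
=\frac{\partial^2G}{\partial\xi^v_k\,\partial\xi^{v-d_k}_l}=-T^2(T-1).
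\end{equation}
Put $Q(u)=u^\top\nabla^2G(\one)\,u/(T^2-1)$ and $\beta=T^2/(T+1)$. For a displacement $u$ that is supported on inner points, summing~\eqref{eq:entries} yields
\begin{equation}\label{eq:form}
Q(u)=\sum_v\bigl(\sigma(u^v)^2-|u^v|^2\bigr)-2\beta\sum_{v,k}u_k^{v+d_k}\bigl(\sigma(u^v)-u^v_k\bigr).
\end{equation}
If every point moves orthogonally to its gradient, so that $\sigma(u^v)=0$, this becomes
\begin{equation}\label{eq:springs}
Q(u)=-\sum_v|u^v|^2+2\beta\sum_{v,k}u^v_k\,u_k^{v+d_k}.
\end{equation}
Thus the $k$-th objectives of two points are coupled only along the lattice direction $d_k$, and different objectives communicate only through the equations $\sigma(u^v)=0$. In Section~\ref{sec:networks} these equations will express conservation of flow.

\subsection{Polytopes around the lattice}

To prescribe how each point may move, we choose non-empty polytopes $F_v\subseteq B$, called \emph{patches}, and set
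\begin{equation}\label{eq:polytope}
\PP=\conv\bigcup_{v\in V}S_vF_v .
\end{equation}
Taking the convex hull adds many feasible points. The next two lemmas show that they are of no use, first locally and then globally.

For each $v\in V$ fix an index $k$ with $v_k\le0$. Let $s=s^v\in\R^3$ have entry $T^2$ in position $k$ and entry $T$ in the other two positions. Then $s_1s_2s_3=T^4$ and $S_vs\le r$. A non-zero $w\in\Lambda$ whose entries outside position $k$ are non-positive has $w_k\ge2$, because no permutation of $(1,-1,0)$ lies in $\Lambda$. Therefore
\begin{equation}\label{eq:separation}
\text{every }w\in\Lambda\setminus\{0\}\text{ has an index $l$ with }T^{w_l}\ge s_l .
\end{equation}
Let $O_v$ be the convex hull of the boxes $S_wB$ with $w\in V\setminus\{v\}$, in local coordinates at $v$. By~\eqref{eq:separation},
\begin{equation}\label{eq:ell}
\ell(b):=\frac{b_1}{s_1}+\frac{b_2}{s_2}+\frac{b_3}{s_3}\ge\frac12\qquad\text{for all }b\in O_v .
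\end{equation}

\begin{lemma}[Supporting planes]\label{lem:support}
For all $\xi\in B^V$ and $v\in V$ we have $T^4/(9s_k)\le g^v_k(\xi)\le8T^3$ for $k=1,2,3$. Moreover, $g^v(\xi)\cdot a<g^v(\xi)\cdot b$ for all $a\in B$ and $b\in O_v$.
\end{lemma}

\begin{proof}
By continuity it suffices to prove the two bounds for regular sets. By~\eqref{eq:separation}, the $k$-th facet contains the rectangle $[2,s_l/2)\times[2,s_j/2)$, whose area is at least $s_ls_j/9$. If $v-d_k\in V$, the facet is covered by two rectangles with sides $2T$ and $2T^2$. Otherwise $X_l=T$ or $X_j=T$, and one such rectangle suffices. Finally,
\[
g^v\cdot a\le48T^3<T^4/18\le\tfrac19T^4\ell(b)\le g^v\cdot b .\qedhere
\]
\end{proof}

The global statement plays the role of~\cite[Lemma~3.3]{BCE17}, where the points of a flat triangular grid are forced into an optimal subset. Here we must also exclude continuous displacements.

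\begin{lemma}[Location of the global maximizers]\label{lem:global}
If $T\ge2^{18}R^2$, then every maximizer of $\HV$ on $\PP^n$ has exactly one point in each set $S_vF_v$.
\end{lemma}

\begin{proof}
Let $U(\Z)$ be the set of points of $(0,T^R)^3$ that are not weakly dominated by $\Z$. Maximizing $\HV$ is the same as minimizing $\vol U$.

\emph{Step 1: if $\Z'=(S_va^v)_{v\in V}$ with all $a^v\in B$, then $\vol U(\Z')\le36R^2T^3$.}
Let $p\in U(\Z')$ and $q_k=\lfloor\log_T(p_k/2)\rfloor\le R-1$. Suppose that $\sigma(q)\ge1$, and lower $q$ to an integer vector with sum one. Subtracting $1$ from its first, second or third entry gives three vectors with sum zero and with different values of $v_1-v_2$ modulo $3$. One of them is a point $v\in V$ with $v\le q$. Then $S_va^v\le p$, a contradiction.

So $\sigma(q)\le0$, and $q$ can be raised to an integer vector $q'$ with sum zero and entries at most $R-1$. There are $\binom{3R-1}{2}\le9R^2/2$ such vectors, and $p$ lies in the box $\prod_k[0,2T^{q'_k+1}]$ of volume $8T^3$. This proves the claim.

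\emph{Step 2: a maximizer $\Z$ has one point for each $v$.}
By Step~1, $\vol U(\Z)\le36R^2T^3$. In local coordinates at $v$, the box $[0,s/16]$ has volume $T^4/4096\ge64R^2T^3$. Hence $\Z$ contains a point $S_vz^v$ with $z^v\le s/16$. Write
\[
z^v=(1-\lambda_v)a^v+\lambda_vb^v,\qquad a^v\in F_v,\quad b^v\in O_v,\quad\lambda_v\in[0,1].
\]
Since $\ell(z^v)\le3/16$, Eq.~\eqref{eq:ell} gives $\lambda_v\le3/8$, and so $z^v\ge\frac5{16}\one$. By~\eqref{eq:separation}, for $w\ne v$,
\begin{equation}\label{eq:others}
\bigl(S_v^{-1}S_wz^w\bigr)_l\ge\tfrac5{16}\,s^v_l\qquad\text{for some }l .
\end{equation}
In particular, the $n$ points $S_vz^v$ are distinct, and they make up $\Z$.

\emph{Step 3: all $\lambda_v$ vanish.}
Let $\lambda=\lambda_v$ be the largest of these numbers, and suppose that $\lambda>0$. We compare $\Z$ with the feasible set $\Z'=(S_wa^w)_w$. Since $z^w\ge(1-\lambda)a^w$ for all $w$, the scaled set $(1-\lambda)U(\Z')$ is contained in $U(\Z)\cap U(\Z')$. Its volume is at least $\vol U(\Z')-108\lambda R^2T^3$.

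By~\eqref{eq:ell}, some index $k$ has $b^v_k\ge s_k/6$, whence $z^v_k-a^v_k\ge\lambda s_k/7$. In local coordinates at $v$, consider the box
\[
a^v_k\le p_k<a^v_k+\lambda s_k/7,\qquad 2\le p_l<s_l/4\quad(l\ne k).
\]
Its points are weakly dominated by $a^v$ but not by $z^v$. They satisfy $p\le s/4$, so by~\eqref{eq:others} no other point of $\Z$ weakly dominates them. The box therefore lies in $U(\Z)\setminus U(\Z')$. Its volume is at least $\lambda T^4/175>108\lambda R^2T^3$. Thus $\vol U(\Z)>\vol U(\Z')$, contradicting the optimality of $\Z$.
\end{proof}

\section{Flow Networks in the Hessian Matrix}\label{sec:networks}

A \emph{network} is a graph with all degrees in $\{1,2,3\}$. Its vertices of degree one are \emph{terminals}, the other vertices are \emph{nodes}, and no two terminals are adjacent. An edge between two nodes is a \emph{link}. Every other edge $e$ is a \emph{terminal edge} and has a weight $\gamma_e\in[-\frac12,\frac12]$.

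For each node $v$ and incident edge $e$ there is a variable $\varphi_{v,e}$, the amount that $v$ sends into $e$. Each node has a cone in the space $\{\sum_e\varphi_{v,e}=0\}$. This cone is a line, a ray or the whole space; in the last case the node is called \emph{free}. The vector $\varphi$ is \emph{admissible} if the variables of every node lie in its cone. The \emph{leak} of a link $e=vw$ is $\varphi_{v,e}+\varphi_{w,e}$, and a \emph{flow} is an admissible vector without leaks. The \emph{energy} is
\begin{equation}\label{eq:energy}
\En(\varphi)=-\frac12\sum_{\text{links }e=vw}(\varphi_{v,e}+\varphi_{w,e})^2+\sum_{\text{terminal edges }e\text{ with node }v}\gamma_e\,\varphi_{v,e}^2 .
\end{equation}
Subdividing an edge by a free node changes neither the flows nor their energies, if the weight of a terminal edge stays next to the terminal.

We draw networks in the following honeycomb graph. Its \emph{even} vertices form the lattice $\Gamma$ generated by $2(d_1-d_3)$ and $2(d_2-d_3)$, and its \emph{odd} vertices form $\Gamma+2d_3$. An even vertex $v$ is joined to $v+2d_k$ by an edge of \emph{type} $k$, with midpoint $v+d_k\in\Lambda$.

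Contracting the edges of type $3$ turns the honeycomb into the square grid. Given a subgraph of the square grid of maximum degree three, keep its edges, and add each edge of type $3$ whose two ends both meet a kept edge. The result is a subdivision of that subgraph. Consequently, if a network has a subdivision in a square grid of side $t$, it has one in the honeycomb whose vertices and midpoints are inner points of $V$ for some $R=O(t)$. We call such a network \emph{embedded}.

An embedded network defines displacements of the lattice as follows.
\begin{itemize}
\item At a node $v$, let $u^v_k=\pm\varphi_{v,e}$ if the network has an edge $e$ of type $k$ at $v$, and $u^v_k=0$ otherwise. The sign is $+$ at even and $-$ at odd vertices.
\item For an edge $e$ of type $k$, let $\kappa_e=\frac12$ if $e$ is a link and $\kappa_e=1+\gamma_e$ otherwise. Let $c_e\in\R^3$ have $k$-th entry $2$ and other entries $-1+\theta_e$ and $-1-\theta_e$, where $\theta_e=\sqrt{2\beta^2/\kappa_e-3}$. The midpoint of $e$ is displaced by $t_ec_e$ with $t_e\in\R$.
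\item All other points, including the terminals, stay fixed.
\end{itemize}
As $\varphi$ ranges over the admissible vectors and the $t_e$ range over $\R$, the displacement $u$ ranges over a product $C=\prod_{v\in V}C^v$ of cones in the plane $\sigma=0$. For an edge $e=vw$ of type $k$ put $\pi_e=u^v_k+u^w_k$. It is convenient to replace $t_e$ by the free parameter $\tau_e=2\beta t_e-\kappa_e\pi_e$.

\begin{lemma}[Realization of networks]\label{lem:network}
For an embedded network and all $u\in C$,
\[
Q(u)=\En(\varphi)-\sum_e\frac{\tau_e^2}{\kappa_e}\qquad\text{and}\qquad
|\varphi|^2\le|u|^2\le7\Bigl(|\varphi|^2+\sum_e\frac{\tau_e^2}{\kappa_e}\Bigr).
\]
\end{lemma}

\begin{proof}
We first determine which of the moving points are neighbors in $\Lambda$. All coordinates of all midpoints are congruent to $2$ modulo $3$, so no two midpoints are neighbors. All coordinates of honeycomb vertices are even, so no two vertices are neighbors. Finally, $d_k\pm d_j$ has only even coordinates just when $j=k$. Hence the only vertices among the neighbors of a midpoint are the two ends of its edge.

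It follows that~\eqref{eq:springs} splits into one summand for each edge. Since $|c_e|^2=6+2\theta_e^2=4\beta^2/\kappa_e$, the summand of $e$ is
\[
-\sum_{\text{nodes }v\in e}\varphi_{v,e}^2-\frac{4\beta^2}{\kappa_e}t_e^2+4\beta t_e\pi_e
=\kappa_e\pi_e^2-\sum_{\text{nodes }v\in e}\varphi_{v,e}^2-\frac{\tau_e^2}{\kappa_e}.
\]
For a link, $\pi_e^2=(\varphi_{v,e}-\varphi_{w,e})^2$, and the first two terms on the right add up to $-\frac12(\varphi_{v,e}+\varphi_{w,e})^2$. For a terminal edge they add up to $\gamma_e\varphi_{v,e}^2$. This proves the identity. The inequalities follow from
\[
|u|^2=|\varphi|^2+\sum_e\frac{(\kappa_e\pi_e+\tau_e)^2}{\kappa_e},\qquad \kappa_e\le\frac32,\qquad\sum_e\pi_e^2\le2|\varphi|^2 .\qedhere
\]
\end{proof}

\section{Lower Bounds for Three Linear Objectives}\label{sec:lower}

\subsection{Verification of optimal sets}

An instance of \textsc{Subset Sum} consists of positive integers $a_1,\dots,a_N$ and a target $a_0$. It is \emph{solvable} if some subset of the $N$ numbers has sum $a_0$. We may assume $1\le a_0\le A:=\sum_{i=1}^Na_i$. Following the idea of Murty and Kabadi~\cite{MK87}, we relax the choice of each number to an interval and let a quadratic form reward the end points. Since a Hessian is homogeneous, the length $h$ of the intervals must itself be a variable.

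The network is a ladder. A node $\mathsf S$ starts two rails $\mathsf S,\mathsf U_1,\dots,\mathsf U_N$ and $\mathsf S,\mathsf L_1,\dots,\mathsf L_N$. The $i$-th rung is the path $\mathsf U_i,\mathsf D_i,\mathsf P_i,\mathsf L_i$, and a further node $\mathsf Q_i$ is attached to $\mathsf D_i$. Each of $\mathsf S$, $\mathsf P_i$ and $\mathsf Q_i$ has its own terminal. The nodes $\mathsf D_i$ and $\mathsf L_i$ are free. The other cones are as follows, where each node has its own parameter $t$.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Node & Range & Receives & Sends\\
\hline
$\mathsf S$ & $t\in\R$ & $(N+a_0)t$ from its terminal & $Nt$ to $\mathsf U_1$, and $a_0t$ to $\mathsf L_1$\\
$\mathsf U_i$ & $t\in\R$ & $(N-i+1)t$ from its predecessor & $t$ to $\mathsf D_i$, and $(N-i)t$ to $\mathsf U_{i+1}$ if $i<N$\\
$\mathsf P_i$ & $t\ge0$ & $t$ from $\mathsf D_i$, and $a_it$ from $\mathsf L_i$ & $(1+a_i)t$ to its terminal\\
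$\mathsf Q_i$ & $t\ge0$ & $t$ from $\mathsf D_i$ & $t$ to its terminal\\
\hline
\end{tabular}
\end{center}
Write $h$, $p_i$ and $q_i$ for the parameters of $\mathsf S$, $\mathsf P_i$ and $\mathsf Q_i$. The flows correspond one-to-one to the solutions of
\begin{equation}\label{eq:flows}
p_i,q_i\ge0,\qquad p_i+q_i=h,\qquad\sum_{i=1}^Na_ip_i=a_0h .
\end{equation}

Each rung, together with what is attached to it, fits in a grid tile of constant size that is crossed by the two rails. Arrange the tiles in $\lceil\sqrt N\rceil$ rows, rotate every second row by $180^\circ$, and join consecutive rows by two nested U-turns. We obtain an embedded subdivision with $R=O(\sqrt N)$, and hence $n=O(N)$. From now on we work with this subdivision.

Let $W(\varphi)=\sum_e\nu_e\varphi_{v,e}^2$, where the sum is over the terminal edges. The coefficient $\nu_e$ is $1$ at the terminal of $\mathsf Q_i$, it is $(1+a_i)^{-2}$ at that of $\mathsf P_i$, and it is $-(N-\frac1{2A})/(N+a_0)^2$ at that of $\mathsf S$. All $|\nu_e|$ are at most one, and for a flow,
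\begin{equation}\label{eq:W}
W=\sum_{i=1}^N(p_i^2+q_i^2)-\Bigl(N-\frac1{2A}\Bigr)h^2=\frac{h^2}{2A}-2\sum_{i=1}^Np_iq_i .
\end{equation}

\begin{lemma}[Sign of the Hessian form]\label{lem:gap}
One can compute in polynomial time rational numbers $\varepsilon\in(0,\frac12]$ and $\eta>0$ such that the following holds for the weights $\gamma_e=\varepsilon\nu_e$. If the instance is solvable, then $Q(u)\ge\eta|u|^2$ for some non-zero $u\in C$. Otherwise $Q(u)\le-\eta|u|^2$ for all $u\in C$.
\end{lemma}

\begin{proof}
Every entry of a flow is at most $(N+A)h$ in absolute value. Let $D$ be the number of entries of $\varphi$, and put $\delta=1/(2AD(N+A)^2)$. Then $h^2/(2A)\ge\delta|\varphi|^2$ for all flows.

If the instance is solvable, there is a flow with $h=1$ and all $p_iq_i=0$. It satisfies $W\ge\delta|\varphi|^2$.

Suppose that the instance is not solvable, and consider a flow with $h=1$. Rounding every $p_i$ to a nearest integer changes $\sum_ia_ip_i$ by at least one. Therefore
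\[
2\sum_ip_iq_i\ge\sum_i\min(p_i,q_i)\ge1/A .
\]
The only flow with $h\le0$ is zero. By~\eqref{eq:W} and homogeneity, $W\le-\delta|\varphi|^2$ for all flows.

Hoffman's bound provides an integer $K\ge1$ of polynomial length such that every admissible $\varphi$ has a flow $\varphi'$ whose distance $\rho=|\varphi-\varphi'|$ is at most $K$ times the norm of the vector of leaks. Set $\varepsilon=\delta/(12K^2)$. In the solvable case, the flow above has $\En=\varepsilon W\ge\varepsilon\delta|\varphi|^2$. In the other case, every admissible $\varphi$ satisfies
\[
W(\varphi)\le-\delta|\varphi'|^2+2|\varphi'|\rho+\rho^2\le-\frac\delta2|\varphi'|^2+\frac3\delta\rho^2,
\]
and thus
\[
\En(\varphi)\le-\frac{\rho^2}{2K^2}+\varepsilon W(\varphi)
\le-\frac{\rho^2}{4K^2}-\frac{\varepsilon\delta}2|\varphi'|^2
\le-\frac{\varepsilon\delta}4|\varphi|^2 .
\]
Lemma~\ref{lem:network} now gives the claim with $\eta=\varepsilon\delta/28$, taking all $\tau_e=0$ in the solvable case.
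\end{proof}

It remains to move the lattice into general position, to make the data rational, and to turn the cones into patches.

\begin{theorem}[Globally optimal or not locally optimal]\label{thm:main}
From a \textsc{Subset Sum} instance with $N$ numbers one can compute in polynomial time a rational polytope $\PP\subset\R^3$, a rational reference point, and a rational, regular, stationary set $\Y\in\PP^n$, such that $n=O(N)$, the polytope has at most $5n$ vertices, and the following holds.
\begin{itemize}
\item[(a)] If the instance is solvable, then $\Y$ is not a local maximizer of $\HV$ on $\PP^n$.
\item[(b)] Otherwise $\Y$ is, up to the order of its points, the unique global maximizer.
\end{itemize}
\end{theorem}

\begin{proof}
Take $T=2^{18}R^2$, and let $C$ and $\eta$ be as in Lemma~\ref{lem:gap}. Let $\alpha>0$ be a small rational number, to be fixed below. Number the points of $V$ by $i(v)\in\{1,\dots,n\}$ and put
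\[
\hat\xi^v=(1+i(v)\alpha)\,\one,\qquad\Y=(S_v\hat\xi^v)_{v\in V}.
\]
For $n\alpha\le1$ this set is regular.

We modify each non-zero cone $C^v$ in two steps. First replace every $\theta_e$ by a rational number within distance $\alpha$, which preserves $\sigma(c_e)=0$. Then, with $g=g^v(\hat\xi)$, apply the projection
\[
u^v\mapsto u^v-\frac{g\cdot u^v}{\sigma(g)}\,\one .
\]
Together these steps form a linear map $u\mapsto\hat u$. It sends $C$ onto a product $\hat C$ of rational cones $\hat C^v$ that are orthogonal to $g^v(\hat\xi)$.

By~\eqref{eq:g1} we have $g\cdot u^v=(g-g^v(\one))\cdot u^v$, and $\sigma(g)\ge1$ by Lemma~\ref{lem:support}. The coefficients in~\eqref{eq:gradient} are $O(T^4)$. Hence there is a fixed polynomial $\Pi=\Pi(n,T)\ge1$ with
\[
|\hat u-u|\le\Pi\alpha|u|,\qquad\|\nabla^2G(\hat\xi)-\nabla^2G(\one)\|\le\Pi\alpha,\qquad\|\nabla^2G(\one)\|\le\Pi,\qquad|G_3(x)|\le\Pi|x|^3,
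\]
where $G_3$ is the cubic homogeneous part of $G$. Set $\alpha=\eta/(100n\Pi^2)$. Then $|\hat u|\le2|u|$ and
\[
\bigl|\hat u^\top\nabla^2G(\hat\xi)\,\hat u-(T^2-1)Q(u)\bigr|\le7\Pi^2\alpha|u|^2\le\tfrac\eta2|u|^2 .
\]
In the solvable case, the form $\hat u^\top\nabla^2G(\hat\xi)\,\hat u$ is therefore positive somewhere on $\hat C$. In the other case it is at most $-\frac\eta8|\hat u|^2$ on all of $\hat C$.

Each $\hat C^v$ is generated by at most four rational vectors. Scale them to length at most $\alpha$, and let $F_v$ be $\hat\xi^v$ plus the convex hull of these vectors and $0$. Then $F_v\subseteq B$. Define $\PP$ by~\eqref{eq:polytope}. It has at most $5n$ vertices, and all numbers have polynomial length.

The linear function $a\mapsto g^v(\hat\xi)\cdot a$ is constant on $F_v$. By Lemma~\ref{lem:support} it is larger on all other patches, written in local coordinates at $v$. Hence $\Y$ is stationary. For $\hat\xi+\hat u\in\prod_vF_v$ we have $\hat u\in\hat C$, and Lemma~\ref{lem:gradient} gives the exact expansion
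\begin{equation}\label{eq:taylor}
G(\hat\xi+\hat u)-G(\hat\xi)=\tfrac12\hat u^\top\nabla^2G(\hat\xi)\,\hat u+G_3(\hat u).
\end{equation}

(a) Choose $\hat u\in\hat C$ with a positive quadratic term. All sufficiently small positive multiples of $\hat u$ are feasible and make~\eqref{eq:taylor} positive.

(b) On the patches we have $|\hat u|\le\sqrt n\,\alpha$, so~\eqref{eq:taylor} is at most $(-\frac\eta{16}+\frac\eta{100})|\hat u|^2$. Thus $\hat\xi$ is the unique maximizer of $G$ on $\prod_vF_v$. By Lemma~\ref{lem:global}, every maximizer of $\HV$ on the compact set $\PP^n$ comes from this product.
\end{proof}

\begin{corollary}\label{cor:eth}
For rational polytopes in $\R^3$ with $O(n)$ vertices, given in binary,
\begin{itemize}
\item[(i)] deciding whether a regular stationary set of $n$ points is a local maximizer of $\HV$ is coNP-hard;
\item[(ii)] deciding whether some set of $n$ feasible points has a hypervolume above a given value is NP-hard.
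\end{itemize}
Under ETH, neither problem can be solved in time $2^{o(n)}L^{O(1)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, with the value $\HV(\Y)$ for~(ii). Under ETH, 3-SAT formulas with a total of $N$ variables and clauses cannot be decided in time $2^{o(N)}$~\cite{IPZ01}. The textbook reduction turns such a formula into a \textsc{Subset Sum} instance with $O(N)$ numbers of $O(N)$ digits. Theorem~\ref{thm:main} then gives $n=O(N)$ and $L=N^{O(1)}$.
\end{proof}

\subsection{The Newton step}

Networks without rays can evaluate linear circuits, if we read the flow along an oriented edge as the value on a wire. A free node with two incoming edges adds. A node that receives $t$, passes on $ct$, and sends $(1-c)t$ to a terminal with weight zero multiplies by the constant $c$. A node that splits $t$ into two halves, followed by two multiplications by $2$, copies. Two wires carrying $x$ and $y$ can be crossed in the plane by computing $z=x+y$, and then $z-x$ on the side of $x$ and $z-y$ on the side of $y$. This is the linear form of the classical crossover~\cite{McC81}.

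We use these gates to encode an arbitrary linear system, in the spirit of the hardness results of Kyng and Zhang~\cite{KZ17} for other structured matrices. The model is exact real arithmetic at unit cost, with finitely many fixed constants.

\begin{theorem}[A Newton step solves a dense linear system]\label{thm:newton}
Let $M\in\R^{N\times N}$ be non-singular and $b\in\R^N$. With $O(N^2)$ operations one can construct a polytope $\PP\subset\R^3$, a reference point, a set $\Y$ of $n=O(N^2)$ points on the Pareto front of $\PP$, and the matrix $J$ of~\eqref{eq:newton}, with the following properties. Although $\Y$ has repeated coordinates, $\HV$ is a polynomial near $\Y$. The reduced Hessian is negative definite, and $M^{-1}b$ can be read off the Newton step with $O(N)$ operations.
\end{theorem}

\begin{proof}
The gates above give a planar tile of constant size that receives $x$ from the left and $y$ from above, and passes $x$ to the right and $y+cx$ downwards. Take an array of such tiles with $N+1$ rows and $N$ columns, omitting the input $y$ and its addition in the top row. With inputs $x_1,\dots,x_N,h$ on the left, and the entries of $M$ and $-b$ as constants, it outputs $Mx-hb$ at the bottom. The inputs come from terminals with weight zero, and the outputs go to terminals with weight $-\frac12$. Every choice of $(x,h)$ determines exactly one flow.

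Embed this network with $R=O(N)$, and take $T=2^{10}$ and $\Y=(S_v\one)_{v\in V}$. Only two values of $\theta_e$ occur, and both are absolute constants. By Lemma~\ref{lem:gradient}, $\HV$ is a polynomial near $\Y$.

To create a non-zero right-hand side in~\eqref{eq:newton}, we change the direction of one point. Let $e_0$ be the terminal edge through which $h$ enters, let $k$ be its type, and put $\iota=1/\beta\in(0,\frac12)$. Its midpoint is now displaced by $tc$, where $c$ has $k$-th entry $\iota$ and other entries $1+\iota$ and $-1$. We have
\[
\sigma(c)=2\iota,\qquad\sigma(c)-c_k=c_k=\iota,\qquad\sigma(c)^2-|c|^2=-2(1+\iota-\iota^2).
\]
By~\eqref{eq:form}, the summand of $e_0$ in the proof of Lemma~\ref{lem:network} becomes $-h^2\pm2th-2(1+\iota-\iota^2)t^2$ with a fixed sign. The other summands are unchanged, so
\begin{equation}\label{eq:sos}
Q(u)=\En(\varphi)-\sum_{e\ne e_0}\frac{\tau_e^2}{\kappa_e}-(h\mp t)^2-(1+2\iota-2\iota^2)\,t^2 .
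\end{equation}

All cones $C^v$ are subspaces. Let $F_v$ be $\one$ plus the convex hull of $0$, a sufficiently short basis of $C^v$, and its negative. Define $\PP$ by~\eqref{eq:polytope}. Each $C^v$ is orthogonal to a vector $g\in[1,2]^3$. For the midpoint of $e_0$, this vector has entry $1+2\iota$ where $c$ has entry $-1$, and entry $1$ elsewhere. For all other points, $g=\one$. We have $g\cdot a\le12$ on $B$, while~\eqref{eq:separation} gives $g\cdot a\ge T/2$ on $O_v$. Thus $S_vF_v$ is a Pareto-optimal face of $\PP$, with $S_v\one$ in its relative interior. In local coordinates, the range of $J$ is therefore $C$.

No weight is positive, so~\eqref{eq:sos} is minus a sum of squares. If it vanishes, then $t=h=0$, all $\tau_e$ are zero, and $\varphi$ is a flow with $Mx=0$. This forces $u=0$. Hence the reduced Hessian is negative definite, and by~\eqref{eq:g1} the Newton step maximizes
\[
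-2\iota(T-1)^2(2T+1)\,t+\tfrac12(T^2-1)\,Q(u)
\]
over $C$. For any given $t$, all squares in~\eqref{eq:sos} except the last can be made zero. This happens exactly for $\tau=0$ and the flow with $h=\pm t$ and $Mx=hb$. The remaining function of $t$ is strictly concave with a non-zero linear term, so its maximizer is non-zero. The Newton step thus has $h\ne0$ and $x/h=M^{-1}b$. Up to known factors, $h$ and the $x_i$ are components of the step.
\end{proof}

\begin{corollary}\label{cor:newton}
Let $c\ge1$. Suppose that $O(n^c)$ operations suffice to compute the Newton step from $\Y$, $r$ and $J$ for all non-dominated sets in 3-D at which $\HV$ is smooth and the reduced Hessian is negative definite. Then non-singular $N\times N$ linear systems can be solved with $O(N^{2c})$ operations.
\end{corollary}

\begin{proof}
Apply the assumed algorithm to the instance of Theorem~\ref{thm:newton}.
\end{proof}

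\section{Numerical Examples}\label{sec:examples}

The following two examples can be checked by hand with Eq.~\eqref{eq:facet}.
\begin{itemize}
\item Example 1: the lattice with $R=3$, $T=2$ and $r=(8,8,8)$. Near $\xi=\one$, the proof of Lemma~\ref{lem:gradient} needs only $T>1$. The ten points are $(1,1,1)$ and the permutations of $(4,\frac12,\frac12)$, $(\frac14,2,2)$ and $(\frac1{16},4,4)$. Every facet of $(1,1,1)$ is the L-shape $[1,4]^2\setminus[2,4]^2$, of area $5$. Its sides have lengths $3,3,1,1,2,2$. After scaling to local coordinates they give the Hessian entries $3,3,-4,-4,-4,-4$, as in~\eqref{eq:entries}.
\item Example 2: the points $(1,2,4)$, $(2,4,1)$, $(3,3,3)$ and $(4,1,2)$, with $r=(5,5,5)$. Their first facets have $2$, $3$, $4$ and $7$ sides that do not lie on the boundary of the reference box. Each of these sides gives one non-zero entry of the Hessian. By cyclic symmetry there are $48$ non-zero entries in total.
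\end{itemize}
Example~2 exceeds the bound $12n-6=42$ stated in~\cite[Theorem~3]{DEW22}. The count in the proof of that theorem, three sweeps with $2(n-1)+4n$ entries each, adds up to $18n-6$, so only the constant is affected. The factor $18$ cannot be lowered. By~\eqref{eq:entries}, each of the $n-O(\sqrt n)$ inner lattice points contributes $18$ non-zero entries, and these persist under a small perturbation to general position.

\section{Discussion and Outlook}\label{sec:discussion}

The 3-D hypervolume Hessian is sparse and quick to assemble, but on the faces of a convex polytope it can simulate planar linear circuits with sign constraints. This has the following consequences.
\begin{enumerate}
\item Verifying local optimality of a regular set is coNP-hard for three linear objectives. Under ETH its complexity is $2^{\Theta(n)}$, up to polynomial factors in the input length (Theorem~\ref{thm:upper} and Corollary~\ref{cor:eth}).
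\item For two objectives, and for three under strict complementarity, the same problem is polynomial (Theorem~\ref{thm:upper}).
\item The best $n$ out of $O(n)$ given points in $\R^3$ can be found in time $2^{O(\sqrt n\log n)}$~\cite{BCE17}. If the points may instead be chosen from the convex hull, then under ETH the decision version has no $2^{o(n)}L^{O(1)}$ algorithm (Corollary~\ref{cor:eth}).
\item An exact Newton step in the $O(n\log n)$ time needed for the Hessian, valid also for the smooth sets with repeated coordinates in Theorem~\ref{thm:newton}, would solve dense linear systems in $O(N^2\log N)$ operations. Improving the exponent $\omega/2$ of nested dissection on these sets would solve dense systems with an exponent below that of matrix multiplication (Corollary~\ref{cor:newton}).
\end{enumerate}
The lower bounds concern exact computation on a polytope that is part of the input. The coordinates of the constructed points range over many orders of magnitude, and the improvement in Theorem~\ref{thm:main}(a) can be exponentially small. We therefore claim neither strong NP-hardness nor hardness of approximation. The following questions remain open.
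\begin{enumerate}
\item Is verification still hard with polynomially bounded integer coordinates, or on a fixed front such as the unit simplex?
\item Is it hard for four linear objectives under strict complementarity? The hypervolume is then locally a quartic polynomial, and the test for cubics no longer applies.
\item Can an approximate Newton step in 3-D be computed in nearly linear time for well-spaced points on a fixed smooth front?
\end{enumerate}

\end{document}
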